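\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tl}{\tilde\ell}

\title{Accelerated Mini-Batch Loss Minimization with a Fourth-Root\\ Dependence on the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated mini-batch methods for regularized loss minimization gain a linear speedup until the number of parallel rounds falls to $\sqrt\kappa$, where $\kappa$ is the condition number. We show that for linear predictors with arbitrary smooth convex losses, the error can be halved in depth $\tO(\kappa^{1/4})$ and work $\tO((n+\kappa)d)$, given $n$ examples in $\reals^d$. This extends the range of linear speedup from mini-batches of size $n^{1/2}$ to size $n^{3/4}$, for every $\kappa$ and without spectral assumptions on the data. The exponent $1/4$ is also below the exponent $1/3$ suggested by smoothing and ball acceleration.
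\end{abstract}

\section{Introduction}

Let $v_1,\dots,v_n\in\reals^d$ have Euclidean norm at most one, and let $\ell_1,\dots,\ell_n:\reals\to\reals$ be convex with $(1/\gamma)$-Lipschitz derivatives. Writing $\phi_i(x)=\ell_i(v_i^\top x)$, we wish to minimize
\begin{equation}\label{eq:P}
P(x)=f(x)+\frac\lambda2\|x\|^2,\qquad f(x)=\frac1n\sum_{i=1}^n\phi_i(x).
\end{equation}
This covers ridge regression, logistic regression and the smoothed hinge loss. The dual objective is
\[
D(\alpha)=-\frac1n\sum_{i=1}^n\phi_i^*(-\alpha_i)-\frac1{2\lambda}\Big\|\frac1n\sum_{i=1}^n\alpha_i\Big\|^2 .
\]
Let $x^*$ be the minimizer of $P$, let $\Delta P(x)=P(x)-P(x^*)$, and let $\kappa=1/(\gamma\lambda)$. Decreasing $\gamma$ if necessary, we assume $\kappa\ge1$.

Shalev-Shwartz and Zhang \cite{SZ} introduced accelerated mini-batch stochastic dual coordinate ascent (ASDCA). With mini-batches of size $m$, their main theorem bounds the number of iterations, up to a logarithmic factor, by
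\begin{equation}\label{eq:SZ}
\frac nm+\sqrt{\frac{n\kappa}m}+\frac\kappa m+n^{1/3}\Big(\frac\kappa m\Big)^{2/3}.
\end{equation}
Zhang and Xiao \cite{ZX} removed the last two terms. Katyusha \cite{AZ} and the method of Murata and Suzuki \cite{MuS} achieve
\begin{equation}\label{eq:Kat}
\frac nm+\frac{\sqrt{n\kappa}}m+\sqrt\kappa ,
\end{equation}
which is the best published mini-batch bound we know under these assumptions. Its last term does not depend on $m$. For the common choice $\kappa=n$, nothing is gained beyond $m=\sqrt n$.

Curvature information offers a way past this term. Scale $P$ so that $\gamma=1$. If the Hessian is nearly constant on balls of radius $r$, ball acceleration \cite{ball} covers a distance $R$ with about $(R/r)^{2/3}$ linear systems. At error $\eta$ we have $R\approx\sqrt{\kappa\eta}$. Averaging each loss over a window of radius $r$ makes the Hessian stable, but it may change the loss by $r^2$. This suggests $r\approx\sqrt\eta$, and hence $\kappa^{1/3}$ steps.

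Our method, Implicit Mini-batch Momentum (IMM), works with the larger radius $r\approx\kappa^{1/8}\sqrt\eta$. It treats three kinds of examples differently.
\begin{itemize}
\item If a loss is almost linear near the current prediction, it can be averaged at little cost.
\item If it is curved but the prediction moves fast, it can also be averaged. The energy dissipated by an implicit step pays for the error.
\item If it is curved and the prediction moves slowly, we give the example extra inertia, which dominates its curvature.
\end{itemize}
The extra inertia is affordable when the predictions on the curved examples are close to optimal on average. We maintain this property by modifying the losses slightly. The modification plays the role of the barrier in an interior-point method.

We now define the method, still with $\gamma=1$. It runs in stages. A stage receives a point $w$, a set $A$ of curved examples, and an error level $\eta$. For a small absolute constant $\delta$, its parameters are
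\begin{equation}\label{eq:par}
\begin{gathered}
\mu=\sqrt\lambda,\qquad T=\lceil\kappa^{1/4}/\delta\rceil,\qquad \theta=1/T,\qquad \Lambda=\lceil\delta^{-1}\log_2(2nd\kappa)\rceil,\\
N=\lceil\Lambda^3T/\mu\rceil,\qquad r=\sqrt{\delta^3T\eta},\qquad a=\delta\eta/r .
\end{gathered}
\end{equation}
Call $s$ a \emph{curved point} of $\ell_i$ if $\ell_i'(s+2r)-\ell_i'(s-2r)>2a$. The modified loss is
\begin{equation}\label{eq:beta}
\beta_i(s)=\min_{0\le u\le4r}\Big\{\frac{\ell_i(s+u)+\ell_i(s-u)}2+a(4r-u)\Big\}.
\end{equation}
Cut $[-1,1]$ into equal intervals numbered $-\Lambda,\dots,\Lambda$. Let $\xi$ be a random variable whose density on interval $j$ is proportional to $2^{-|j|}$. When prediction $i$ moves from $s$ to $s+\zeta$, we use the slope
\[
\sigma_i(s,\zeta)=\E_\xi\,\beta_i'\big(s+\zeta+r_i(\zeta)\xi\big),\qquad
r_i(\zeta)=\begin{cases}\min\{r,|\zeta|/3\}&i\in A,\\ r&i\notin A.\end{cases}
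\]
The extra inertia is given by $h(\zeta)=r\sqrt{r^2+\zeta^2}-r^2$. A \emph{sample} is a list of $N$ independent uniform indices, and it is processed in $\lceil N/m\rceil$ mini-batches.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\begin{center}\textbf{Procedure IMM (one stage)}\end{center}
\textbf{Input:} $w\in\reals^d$, $A\subseteq\{1,\dots,n\}$, $\eta>0$.

\textbf{Initialize:} set $x_0=w$ and $p_0=0$, compute $\nabla f(w)$, draw a sample $S$, and let
\[
\omega(p)=\frac\mu2\|p\|^2+\frac1N\sum_{i\in S}1[i\in A]\,h(v_i^\top p).
\]
\textbf{Iterate:} for $t=1,\dots,2T$, draw a sample $I_t$ and let
\begin{align*}
G_t(p)&=\nabla f(w)+\lambda(x_{t-1}+p)+\frac1N\sum_{i\in I_t}\big[\sigma_i(v_i^\top x_{t-1},v_i^\top p)-\ell_i'(v_i^\top w)\big]v_i,\\
R_t(p)&=(1+\theta)\nabla\omega(p)-\nabla\omega(p_{t-1})+G_t(p).
\end{align*}
Find $p_t$ with $\|R_t(p_t)\|\le\sqrt\eta/N$, and set $x_t=x_{t-1}+p_t$.

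\medskip
\textbf{Output:} $w^+=x_t$ for a uniformly random $t\in\{T+1,\dots,2T\}$, and
\[
A^+=\{i: v_i^\top w^+\text{ is a curved point of }\ell_i\}.
\]
\end{minipage}}
\end{center}

Section~\ref{sec:main} states our bounds. Section~\ref{sec:par} explains how to find $p_t$ in parallel. The proofs are in Section~\ref{sec:proof}, and Section~\ref{sec:rel} covers related work and limitations.

\section{Main Results}\label{sec:main}

\emph{Work} is the number of operations on real numbers, and \emph{depth} is the length of the longest chain of dependent operations. Drawing an index and evaluating $\ell_i$ or $\ell_i'$ each count as one operation. So does solving the univariate convex problem \eqref{eq:beta}, as is customary for the univariate step of dual coordinate ascent. For the three losses named above, \eqref{eq:beta} has a closed-form solution.

A \emph{round} reads at most $m$ examples and performs $O(md)$ work in depth $O(\log(2md))$. Thus an iteration of ASDCA is one round. All our computation, including linear algebra, is counted in rounds. The notation $\tO$ hides a fixed power of $\log(2nd\kappa)$.

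\begin{theorem}\label{thm:main}
For every $m\ge1$ and $\epsilon>0$, there is a randomized algorithm for \eqref{eq:P} that returns $x,\alpha$ with $P(x)-D(\alpha)\le\epsilon$, and whose expected number of rounds is
\begin{equation}\label{eq:main}
\tO\left(\frac nm+\frac{\sqrt{n\kappa}}m+\frac{\sqrt\kappa}{m^{1/3}}+\kappa^{1/4}\right)\cdot\log\Big(2+\frac{\Delta P(0)}\epsilon\Big).
\end{equation}
\end{theorem}

We obtain Theorem~\ref{thm:main} by placing the following result inside a standard accelerated proximal loop.

\begin{theorem}\label{thm:core}
Given $u\in\reals^d$, repeated stages of IMM find $x$ with $\|\nabla P(x)\|\le\frac12\|\nabla P(u)\|$ in expected depth $\tO(\kappa^{1/4})$ and expected work $\tO((n+\kappa)d)$. The expected number of rounds is $\tO((n+\kappa)/m+\kappa^{1/4})$.
\end{theorem}

Up to logarithmic factors, \eqref{eq:main} is never larger than \eqref{eq:SZ} or \eqref{eq:Kat} for $m\le n$. If $m\le n^{3/4}$, its third term is at most the second, and its fourth term is at most the geometric mean of the first two. The bound then becomes $(n+\sqrt{n\kappa})/m$, a linear speedup over the accelerated serial rate.

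Table~\ref{tab} shows the case $\kappa=n$, which is the regime of the experiments in \cite{SZ}. There IMM has nearly linear work and depth $\tO(n^{1/4})$.

\begin{table}[h]
\centering
\begin{tabular}{l|ccc|ccc}\hline
&\multicolumn{3}{c|}{Rounds}&\multicolumn{3}{c}{Examples processed}\\
Algorithm&$m=n^{1/2}$&$m=n^{3/4}$&$m=n$&$m=n^{1/2}$&$m=n^{3/4}$&$m=n$\\\hline
Accelerated gradient&$n$&$n^{3/4}$&$n^{1/2}$&$n^{3/2}$&$n^{3/2}$&$n^{3/2}$\\
ASDCA&$n^{3/4}$&$n^{5/8}$&$n^{1/2}$&$n^{5/4}$&$n^{11/8}$&$n^{3/2}$\\
Katyusha&$n^{1/2}$&$n^{1/2}$&$n^{1/2}$&$n$&$n^{5/4}$&$n^{3/2}$\\
IMM&$n^{1/2}$&$n^{1/4}$&$n^{1/4}$&$n$&$n$&$n$\\\hline
\end{tabular}
\caption{Worst-case bounds for $\kappa=n$, without constants and logarithms.}\label{tab}
\end{table}

\section{Parallel Implementation}\label{sec:par}

From now on $\gamma=1$, so that $\lambda=1/\kappa\le\mu\le1$. The letters $C,c$ and the notation $O(\cdot)$ refer to absolute constants that do not depend on $\delta$. We use two known facts.

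\begin{itemize}
\item Let $X_1,\dots,X_q$ be i.i.d.\ positive semidefinite $d\times d$ matrices with norm at most one and mean $\bar X$. With probability at least $1-2de^{-\mu q/20}$,
\begin{equation}\label{eq:chern}
\tfrac12(\bar X+\mu\Id)\preceq\frac1q\sum_jX_j+\mu\Id\preceq\tfrac32(\bar X+\mu\Id).
\end{equation}
This is the matrix Chernoff bound \cite[Theorem 1.1]{Tropp}, applied to $(\bar X+\mu\Id)^{-1/2}(X_j+\mu\Id)(\bar X+\mu\Id)^{-1/2}$. These matrices have mean $\Id$ and norm at most $2/\mu$.
\item Two $q\times q$ matrices can be multiplied with work $O(q^{5/2})$ and depth $O(\log 2q)$. See \cite{CW} and the description of the parallel model in \cite{JST}.
\end{itemize}

\paragraph{Finding $p_t$.}
Let $\bar\beta_i(s)=\E_\xi\beta_i(s+r\xi)$ and $r_0=r/(2\Lambda+1)$. Define
\[
R^\tau(p)=R_t(p)+\tau(p-p_{t-1}),\qquad
\Sigma(p)=\nabla^2\omega(p)+\frac1N\sum_{i\in I_t}\bar\beta_i''\big(v_i^\top(x_{t-1}+p)\big)v_iv_i^\top .
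\]
The solver follows the root of $R^\tau$ as $\tau$ decreases. It starts from $\bar p=p_{t-1}$ and $\tau=16\|R_t(\bar p)\|/r_0$, and repeats the following \emph{sweep}. The constants $C_1,c_1$ are chosen in Lemma~\ref{lem:newton}.
\begin{enumerate}
\item Replace $\tau$ by $\max\Big\{0,\ \tau-\dfrac{(\mu+\tau)r_0}{16(r_0+\|\bar p-p_{t-1}\|)}\Big\}$.
\item Build a symmetric preconditioner $Q$. We call it \emph{accurate} if $cQ\preceq(\Sigma(\bar p)+\tau\Id)^{-1}\preceq CQ$.
\item Perform $C_1\Lambda$ updates $\bar p\leftarrow\bar p-c_1QR^\tau(\bar p)$.
\end{enumerate}
It returns $\bar p$ after the first sweep that ends with $\tau=0$.

The density of $\xi$ is piecewise constant. Hence $\sigma_i$ and $\bar\beta_i''$ are weighted sums of $O(\Lambda)$ values of $\beta_i$ and $\beta_i'$, which are obtained from \eqref{eq:beta} and Lemma~\ref{lem:beta}. An evaluation of $R_t$ therefore takes work $\tO(Nd)=\tO(\kappa^{3/4}d)$ and depth $\tO(1)$.

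\paragraph{Building $Q$.}
The matrix $\Sigma(\bar p)-\mu\Id$ is twice the average of $2N$ positive semidefinite matrices, each of rank and norm at most one. Draw $q=\lceil\Lambda/\mu\rceil$ of them. Write their average plus $(\mu+\tau)\Id$ as $(\mu+\tau)(\Id+W^\top W)$, where $W\in\reals^{q\times d}$ and $\|W\|^2\le1/\mu$. By \eqref{eq:chern}, this matrix is within constant factors of $\Sigma(\bar p)+\tau\Id$, except with probability $2de^{-\Lambda/20}$.

Let $V$ be whichever of $\Id+W^\top W$ and $\Id+WW^\top$ has the smaller dimension, and let $b=2/\mu$. Then $\Id\preceq V\preceq b\,\Id$ and
\[
\frac1b\prod_{j=0}^{J-1}\big(\Id+(\Id-V/b)^{2^j}\big)=V^{-1}\big(\Id-(\Id-V/b)^{2^J}\big).
\]
So $O(\log b)$ matrix products give $V^{-1}$ with an error of norm at most $1/(2b^2)$. Using the identity $(\Id+W^\top W)^{-1}=\Id-W^\top(\Id+WW^\top)^{-1}W$ if necessary, we can apply $(\Id+W^\top W)^{-1}$ with an error of norm at most $1/(2b)$. All its eigenvalues are at least $1/b$, so dividing by $\mu+\tau$ gives an accurate $Q$.

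Splitting $W$ into square blocks, the total work is $\tO(dq^{3/2})=\tO(\kappa^{3/4}d)$ and the depth is $\tO(1)$. Applying $Q$ takes work $O(qd)$.

\paragraph{Total cost.}
The proof of Theorem~\ref{thm:core} establishes the counts below, up to logarithmic factors.
\begin{center}
\begin{tabular}{l|c|c|c}\hline
Task&Times performed&Examples read each time&Work each time\\\hline
Computing $\nabla f(w)$ or $A^+$&$1$&$n$&$nd$\\
Evaluating $R_t$ and applying $Q$&$\kappa^{1/4}$&$\kappa^{3/4}$&$\kappa^{3/4}d$\\
Building $Q$&$\kappa^{1/4}$&$\kappa^{1/2}$&$\kappa^{3/4}d$\\\hline
\end{tabular}
\end{center}
Every task has depth $\tO(1)$. A task that reads at most $z$ examples and has work $zd$ can be split, level by level, into $\tO(1+z/m)$ rounds.

\section{Proof}\label{sec:proof}

We take $\delta$ small enough whenever this is needed. Put $\nu=1/(\mu N)$. The choices \eqref{eq:par} give
\begin{equation}\label{eq:rel}
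\begin{gathered}
ar=\delta\eta,\qquad \theta r=\delta^2a,\qquad a\le\sqrt\eta,\qquad \theta^2\le\delta^2\mu,\qquad \theta a/r\le\mu,\\
\eta/\mu\le Tr^2/\delta,\qquad \nu\le\delta\theta,\qquad \nu\sqrt\eta\le r\le\sqrt{T\eta}.
\end{gathered}
\end{equation}
Let $\chi_i(s)=\max\{0,1-\mathrm{dist}(s,\mathcal C_i)/r\}$, where $\mathcal C_i$ is the set of curved points of $\ell_i$. If $\mathcal C_i$ is empty, let $\chi_i=0$. Define $\tl_i=\beta_i$ for $i\in A$ and $\tl_i=\bar\beta_i$ for $i\notin A$.

The first two lemmas concern a single example, so we omit its index. The first shows that near a curved point, $\beta$ grows away from its tangent in both directions.

\begin{lemma}\label{lem:beta}
The function $\beta$ is convex and $1$-smooth, and $\ell\le\beta\le\ell+4ar$. If $u$ attains the minimum in \eqref{eq:beta}, then $\beta'(s)=\frac12[\ell'(s+u)+\ell'(s-u)]$. Moreover, for $|s'-s|\le r$ and every $z$,
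\begin{equation}\label{eq:sharp}
\beta(z)\ge\beta(s')+\beta'(s')(z-s')+a\chi(s)|z-s'|-12ar .
\end{equation}
\end{lemma}
\begin{proof}
The expression in \eqref{eq:beta} is jointly convex in $(s,u)$, so $\beta$ is convex. Convexity of $\ell$ gives $\beta\ge\ell$, and taking $u=0$ gives $\beta\le\ell+4ar$. Freezing $u$ at a minimizer for $s$ gives a $1$-smooth upper bound on $\beta$ that touches it at $s$. Together with convexity, this proves smoothness and the formula for $\beta'$.

If $\chi(s)=0$, then \eqref{eq:sharp} follows from convexity. Otherwise $s'$ is within $2r$ of a curved point, so $\ell'(s'+4r)-\ell'(s'-4r)>2a$. At $s'$, the derivative in $u$ of the expression in \eqref{eq:beta} is then negative at $0$ and positive at $4r$. A minimizer $u$ is therefore interior, and $\ell'(s'\pm u)=\beta'(s')\pm a$.

It follows that $\ell'\ge\beta'(s')-a$ on $[s',\infty)$ and $\ell'\ge\beta'(s')+a$ on $[s'+4r,\infty)$. Integrating gives, for $z\ge s'$,
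\[
\ell(z)\ge\ell(s')+\beta'(s')(z-s')+a|z-s'|-8ar .
\]
The case $z\le s'$ is symmetric. Finally use $\beta(z)\ge\ell(z)$ and $\ell(s')\ge\beta(s')-4ar$.
\end{proof}

The next lemma shows that $\sigma$ can replace the derivative of $\tl$, with an error bounded by the energy that the step dissipates.

\begin{lemma}\label{lem:slope}
The function $\sigma(s,\cdot)$ is nondecreasing and $2$-Lipschitz. Write $s^+=s+\zeta$ and $\sigma=\sigma(s,\zeta)$, and define the dissipation $e(s,\zeta)=\sigma\zeta-\tl(s^+)+\tl(s)$. Then $(\sigma-\tl'(s^+))^2\le e(s,\zeta)$, and for every $z$,
\begin{equation}\label{eq:slope}
\sigma\cdot(s^+-z)\ge\tl(s^+)-\tl(z)+a\chi(s^+)|s^+-z|-12ar-e(s,\zeta).
\end{equation}
\end{lemma}
\begin{proof}
The map $\zeta\mapsto\zeta+r_i(\zeta)\xi$ has slopes in $[2/3,4/3]$, which proves the first claim.

If $i\notin A$, then $\sigma=\tl'(s^+)$, and $e\ge0$ by convexity. To get \eqref{eq:slope}, apply \eqref{eq:sharp} with $(s^+,s^++r\xi,z+r\xi)$ in place of $(s,s',z)$ and average over $\xi$.

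Let $i\in A$ and $\varrho=r_i(\zeta)$. Apply \eqref{eq:sharp} with $(s^+,s^++\varrho\xi,z)$ and average. Since $\E\xi=0$, Jensen's inequality gives \eqref{eq:slope} with $e$ replaced by
\[
e_0=\E_\xi[\varrho\xi\,\beta'(s^++\varrho\xi)].
\]
It remains to bound $e_0$ and $(\sigma-\beta'(s^+))^2$ by $e$. All three vanish if $\zeta=0$, and by reflection we may assume $\zeta>0$. None of them changes when a linear function is added to $\beta$, so we may also assume $\beta'(s^+-\varrho)=0$.

Now $0\le\beta'(s^++\varrho\xi)\le\varrho(1+\xi)$, and $\xi\ge0$ with probability $1/2$. Hence
\[
0\le\sigma\le\varrho,\qquad 0\le\beta'(s^+)\le2\sigma,\qquad e_0\le\varrho\sigma,\qquad(\sigma-\beta'(s^+))^2\le\sigma^2\le\varrho\sigma .
\]
Since $\beta'\le0$ on $[s,s^+-\varrho]$, we have $\beta(s^+)-\beta(s)\le\varrho\beta'(s^+)\le2\varrho\sigma$. Therefore $e\ge\sigma(\zeta-2\varrho)\ge\varrho\sigma$.
\end{proof}

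We turn to a whole stage. Let $\eta$ be deterministic and let $(w,A)$ be random, with $w$ bounded. Call $(w,A)$ \emph{admissible at level $\eta$} if
\begin{gather}
\ell_i'(v_i^\top w+2r)-\ell_i'(v_i^\top w-2r)\le4a\quad\text{for all }i\notin A,\label{eq:adm1}\\
\E\Big[\Delta P(w)+\frac{\delta a}n\sum_{i\in A}|v_i^\top(w-x^*)|\Big]\le\eta.\label{eq:adm2}
\end{gather}
In the next two lemmas the input is admissible. The vector $p_t$ may be chosen by any rule that depends on the past, on $I_t$ and on fresh randomness, provided that $\|R_t(p_t)\|\le\sqrt\eta/N$ always holds.

By Lemma~\ref{lem:slope}, $R_t$ is the gradient of a $\mu$-strongly convex function. In particular $\|p_t\|\le(\|R_t(0)\|+\sqrt\eta)/\mu$, so all iterates are bounded and all expectations below are finite. We write $\E_t$ for expectation conditioned on everything before $I_t$ is drawn.

Define
\[
F(x)=\frac1n\sum_i\tl_i(v_i^\top x)+\frac\lambda2\|x\|^2,\qquad
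Z_y(x)=\frac an\sum_i\chi_i(v_i^\top x)\,|v_i^\top(x-y)| .
\]
We have $F\ge P$, because $\bar\beta_i\ge\beta_i\ge\ell_i$. For $i\notin A$ and $s=v_i^\top w$, \eqref{eq:adm1} gives $\E_\xi\ell_i(s+2r\xi)\le\ell_i(s)+8ar$. Hence for every $z$,
\[
\tl_i\Big(\frac{s+z}2\Big)\le\E_\xi\,\ell_i\Big(\frac{(s+2r\xi)+z}2\Big)+4ar\le\frac{\ell_i(s)+\ell_i(z)}2+8ar .
\]
The resulting bound also holds for $i\in A$, since $\beta_i\le\ell_i+4ar$. With $\bar w=(w+x^*)/2$ we obtain
\begin{equation}\label{eq:comp}
F(w)-P(x^*)\le\Delta P(w)+8\delta\eta,\qquad F(\bar w)-P(x^*)\le\tfrac12\Delta P(w)+8\delta\eta .
\end{equation}
From now on $y$ is either $w$ or $\bar w$. Strong convexity and $\mu^2=\lambda$ give
\begin{equation}\label{eq:dist}
\mu^2\|x-y\|^2\le4\Delta P(x)+4\Delta P(w).
\end{equation}

At step $t$ we use the sampled quantities
\begin{gather*}
\hat F(x)=\frac1N\sum_{i\in I_t}\big[\tl_i(v_i^\top x)-\ell_i'(v_i^\top w)v_i^\top x\big]+\nabla f(w)^\top x+\frac\lambda2\|x\|^2,\\
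\hat Z_y(x)=\frac aN\sum_{i\in I_t}\chi_i(v_i^\top x)|v_i^\top(x-y)|,\qquad
\hat e_t=\frac1N\sum_{i\in I_t}e_i(v_i^\top x_{t-1},v_i^\top p_t)\ge0 .
\end{gather*}
The first two are unbiased at points that are fixed before $I_t$ is drawn. The next lemma bounds their bias at $x_t$.

\begin{lemma}\label{lem:stab}
Let $B_t=\E_t[F(x_t)-P(x^*)+\hat e_t]+\Delta P(w)+\eta$. Then
\[
\big|\E_t[F(x_t)-\hat F(x_t)]\big|+\theta\,\big|\E_t[Z_y(x_t)-\hat Z_y(x_t)]\big|\le C\nu B_t .
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: second moments.} Let $b_i(x)=\tl_i'(v_i^\top x)-\ell_i'(v_i^\top w)$ and $s_i^*=v_i^\top x^*$. The function $s\mapsto\tl_i(s)-\ell_i(s_i^*)-\ell_i'(s_i^*)(s-s_i^*)$ is nonnegative and $1$-smooth, so its squared derivative is at most twice its value. Because $\nabla P(x^*)=0$, its values at $s=v_i^\top x$ average to at most $F(x)-P(x^*)$. The same argument applies to $\ell_i$ at $w$. Thus
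\begin{equation}\label{eq:var}
\frac1n\sum_ib_i(x)^2\le4\big(F(x)-P(x^*)\big)+4\Delta P(w).
\end{equation}

\textbf{Step 2: replacing one index.} Choose a uniformly random position of $I_t$, and let $i$ be the index there. Replace it by an independent uniform index $i'$ and redo the step with fresh randomness, obtaining $p'$ and $x'$. Conditioned on the past, each of the pairs $(i,x')$ and $(i',x_t)$ consists of a uniform index and an independent vector distributed as $x_t$.

Let $e$ be the dissipation of $i$ in the original step, and $e'$ that of $i'$ in the new step. Both have conditional mean $\E_t\hat e_t$. Let $X=\|p_t-p'\|=\|x_t-x'\|$.

Deleting the chosen term from either residual leaves the same $\mu$-strongly monotone map. By Lemma~\ref{lem:slope}, its norm at $p_t$ is at most $(\sqrt\eta+\sqrt e+|b_i(x_t)|)/N$, and similarly at $p'$. Since $b_i$ and $b_{i'}$ are $1$-Lipschitz,
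\[
X\le\nu\big(2\sqrt\eta+\sqrt e+\sqrt{e'}+|b_i(x')|+|b_{i'}(x_t)|+2X\big).
\]
As $\nu\le1/4$, \eqref{eq:var} now gives $\E_tX^2\le C\nu^2B_t$.

\textbf{Step 3: the bias.} For any functions $\psi_1,\dots,\psi_n$ fixed before step $t$,
\[
\E_t\Big[\frac1n\sum_{j=1}^n\psi_j(x_t)-\frac1N\sum_{j\in I_t}\psi_j(x_t)\Big]=\E_t[\psi_i(x')-\psi_i(x_t)].
\]
For the summands of $\hat F$, smoothness bounds $|\psi_i(x')-\psi_i(x_t)|$ by $|b_i(x')|X+X^2/2$. For those of $\theta\hat Z_y$, note that $\chi_i$ takes values in $[0,1]$ and is $(1/r)$-Lipschitz. By \eqref{eq:rel}, the difference is at most
\[
\theta aX(1+\|x'-y\|/r)\le X(\sqrt\eta+\mu\|x'-y\|)
\]
in absolute value. The lemma follows from Cauchy--Schwarz, Step 2, \eqref{eq:dist} and \eqref{eq:var}.
\end{proof}

The central lemma says that a stage reduces the error and restores admissibility. It also bounds the motion of $p_t$, which determines the cost of the solver.

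\begin{lemma}\label{lem:stage}
There is an absolute constant $c_0\in(0,1/2)$ such that:
\begin{enumerate}
\item[(a)] $(w^+,A^+)$ is admissible at level $(1-c_0)\eta$;
\item[(b)] $\E\sum_{t=1}^{2T}\|p_t-p_{t-1}\|^2=O(Tr^2/\delta)$;
\item[(c)] $\max_t\|p_t\|^2\le2\Lambda^2Tr^2$ with probability $1-O(1/\Lambda)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define the kinetic energy $k(p)=\nabla\omega(p)^\top p-\omega(p)$. The function $\omega$ is even and $\mu$-strongly convex, with $\omega(0)=0$. Also, $h$ is a concave function of $\zeta^2$ that vanishes at zero. Therefore
\begin{equation}\label{eq:kin}
k(p)\ge\frac\mu2\|p\|^2,\qquad|\nabla\omega(p)^\top z|\le k(p)+\omega(z),\qquad\omega(bp)\le b^2\omega(p)\quad(b\ge1).
\end{equation}
Consider the nonnegative quantities
\begin{gather*}
H_t=F(x_t)-P(x^*)+k(p_t),\qquad Y_t=H_t+\Delta P(w)+\eta,\\
L_t=\hat e_t+\theta\big(k(p_t)+\omega(p_t)\big)+\frac\mu2\|p_t-p_{t-1}\|^2,\qquad U_t=\sum_{s=1}^t\E L_s .
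\end{gather*}
Note that $B_t\le\E_t[Y_t+L_t]$. Since $\|R_t(p_t)\|\le\nu\mu\sqrt\eta$, \eqref{eq:dist} and \eqref{eq:kin} give
\begin{equation}\label{eq:res}
|R_t(p_t)^\top p_t|+|R_t(p_t)^\top(x_t-y)|\le C\nu Y_t .
\end{equation}

\textbf{Step 1: the energy almost decreases.} By the definition of $\hat e_t$ and convexity of the regularizer,
\[
G_t(p_t)^\top p_t\ge\hat F(x_t)-\hat F(x_{t-1})+\hat e_t .
\]
By strong convexity of $\omega$,
\[
\big(\nabla\omega(p_t)-\nabla\omega(p_{t-1})\big)^\top p_t\ge k(p_t)-k(p_{t-1})+\frac\mu2\|p_t-p_{t-1}\|^2 .
\]
Add these to the identity $\theta\nabla\omega(p_t)^\top p_t=\theta(k(p_t)+\omega(p_t))$. The left sides sum to $R_t(p_t)^\top p_t$. Lemma~\ref{lem:stab} and \eqref{eq:res} then yield
\begin{equation}\label{eq:en}
\E_t[H_t+L_t]\le H_{t-1}+C\nu\,\E_t[Y_t+L_t].
\end{equation}
Equivalently, $(1-C\nu)\E_t[Y_t+L_t]\le Y_{t-1}$. Thus $(1-C\nu)^tY_t$ is a nonnegative supermartingale.

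We have $(1-C\nu)^{2T}\ge1/2$, because $\nu\le\delta/T$. By \eqref{eq:adm2} and \eqref{eq:comp}, $\E H_0\le(1+8\delta)\eta$. Hence $\E[Y_t+L_t]=O(\eta)$ for all $t\le2T$. Substituting this into \eqref{eq:en} gives
\begin{equation}\label{eq:mono}
\E H_t+U_t\le\E H_s+U_s+O(\delta\eta)\qquad(0\le s\le t\le2T).
\end{equation}
In particular $U_{2T}=O(\eta)$, which proves (b) by \eqref{eq:rel}.

By the maximal inequality for nonnegative supermartingales, $\max_tY_t\le\Lambda\eta$ with probability $1-O(1/\Lambda)$. On this event $\|p_t\|^2\le2\Lambda\eta/\mu\le2\Lambda^2Tr^2$, which proves (c).

\textbf{Step 2: comparison with $y$.} Let $M_t=\theta\nabla\omega(p_t)^\top(x_t-y)$. Averaging \eqref{eq:slope} over $I_t$ and using convexity of the regularizer, we get
\[
G_t(p_t)^\top(x_t-y)\ge\hat F(x_t)-\hat F(y)+\hat Z_y(x_t)-12\delta\eta-\hat e_t .
\]
By the definition of $R_t$,
\[
\theta G_t(p_t)^\top(x_t-y)=M_{t-1}-(1+\theta)M_t+\theta\nabla\omega(p_{t-1})^\top p_t+\theta R_t(p_t)^\top(x_t-y).
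\]
Bound $\nabla\omega(p_{t-1})^\top p_t$ by $k(p_{t-1})+\omega(p_t)$, and take expectations. The errors from Lemma~\ref{lem:stab} and \eqref{eq:res} are $O(\nu\eta)=O(\delta\theta\eta)$ per step. Summing, and using $M_0=k(p_0)=0$, we obtain for $t\le2T$
\begin{equation}\label{eq:vir0}
\theta\sum_{s=1}^t\E\big[F(x_s)-F(y)+Z_y(x_s)\big]\le-\E M_t-\theta\sum_{s=1}^t\E M_s+U_t+O(\delta\eta).
\end{equation}

\textbf{Step 3: the price of the inertia.} We have $h(\zeta)\le r|\zeta|$, and $S$ is independent of $(w,A)$. So \eqref{eq:rel} and \eqref{eq:adm2} give
\[
\E\,\omega(\theta(w-y))\le\E\Big[\frac{\mu\theta^2}2\|w-x^*\|^2+\frac{\theta r}n\sum_{i\in A}|v_i^\top(w-x^*)|\Big]\le\delta\eta .
\]
Write $\theta(x_t-y)=\frac13\cdot3\theta(w-y)+\sum_{s\le t}\frac\theta3\cdot3p_s$. The weights sum to at most one. Convexity and \eqref{eq:kin} therefore give $\E\,\omega(\theta(x_t-y))\le3\delta\eta+3U_t$. Applying \eqref{eq:kin} with $z=4\theta(x_t-y)$, we get
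\[
\E|M_t|\le\tfrac14\E k(p_t)+12\delta\eta+12U_t .
\]
Since $k(p_t)\le H_t$ and $\theta\sum_{s\le t}\E k(p_s)\le U_t$, \eqref{eq:vir0} becomes
\begin{equation}\label{eq:vir}
\theta\sum_{s=1}^t\E\big[F(x_s)-F(y)+Z_y(x_s)\big]\le\tfrac14\E H_t+CU_t+O(\delta\eta).
\end{equation}

\textbf{Step 4: progress.} Take $t=T$ and $y=\bar w$ in \eqref{eq:vir}, and drop $Z_y\ge0$. By \eqref{eq:mono},
\[
\theta\sum_{s=1}^T\E[F(x_s)-P(x^*)]=\theta\sum_{s=1}^T\E[H_s-k(p_s)]\ge\E H_T-U_T-O(\delta\eta).
\]
Together with \eqref{eq:comp}, this gives $\frac34\E H_T\le\frac12\eta+C_0U_T+O(\delta\eta)$ for an absolute constant $C_0$. On the other hand, \eqref{eq:mono} with $s=0$ gives $U_T\le\eta-\E H_T+O(\delta\eta)$. Hence
\[
\E H_T\le(1-2c_0+O(\delta))\eta,\qquad\text{where }2c_0=\frac1{4C_0+3}.
\]
By \eqref{eq:mono}, a bound of the same form holds for $\E H_t$ when $T\le t\le2T$. It therefore holds for $\E\Delta P(w^+)$.

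\textbf{Step 5: admissibility.} Take $t=2T$ in \eqref{eq:vir}. Since $F(x_s)\ge P(x^*)$, \eqref{eq:comp} and \eqref{eq:mono} give $\E Z_y(w^+)=O(\eta)$ for both choices of $y$. The identity $x-x^*=2(x-\bar w)-(x-w)$ gives $Z_{x^*}\le2Z_{\bar w}+Z_w$. Also $\chi_i(v_i^\top w^+)=1$ for $i\in A^+$. Consequently,
\[
\E\Big[\Delta P(w^+)+\frac{\delta a}n\sum_{i\in A^+}|v_i^\top(w^+-x^*)|\Big]\le(1-2c_0+O(\delta))\eta\le(1-c_0)\eta .
\]
The parameters at level $(1-c_0)\eta$ satisfy $r^+\le r$ and $a/2\le a^+\le a$. So the last display gives \eqref{eq:adm2} at the new level, and the definition of $A^+$ gives \eqref{eq:adm1}.
\end{proof}

It remains to analyze the solver. We first show that the inertia built from $S$ also covers the examples in $I_t$.

\begin{lemma}\label{lem:dom}
For any input of a stage, with probability at least $1-e^{-\Lambda}$, every $t\le2T$ and every $p$ with $\|p\|\le7\Lambda\sqrt T\,r$ satisfy
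\begin{equation}\label{eq:dom}
\frac1N\sum_{i\in I_t}1[i\in A]\,h''(v_i^\top p)\,v_iv_i^\top\preceq C\,\nabla^2\omega(p).
\end{equation}
\end{lemma}
\begin{proof}
We have $h''(\zeta)=(1+\zeta^2/r^2)^{-3/2}\le1$ and $|(\log h'')'|\le3/(2r)$.

Given $p$, start from $\tilde p=0$. While some $i$ has $|v_i^\top(p-\tilde p)|>r$, add $\pm rv_i$ to $\tilde p$, with the sign of this inner product. Each addition decreases $\|p-\tilde p\|^2$ by at least $r^2$. The process therefore ends in a fixed set of at most $(2n+1)^{49\Lambda^2T}$ points. At the end, $h''(v_i^\top p)$ and $h''(v_i^\top\tilde p)$ agree within a factor $e^{3/2}$ for all $i$.

Apply \eqref{eq:chern} to the matrices $1[i\in A]h''(v_i^\top\tilde p)v_iv_i^\top$, for each such $\tilde p$ and each of the samples $S,I_1,\dots,I_{2T}$. If all these applications succeed, \eqref{eq:dom} holds with $C=3e^3$. The failure probability is at most
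\[
2d(2T+1)(2n+1)^{49\Lambda^2T}e^{-\Lambda^3T/20}.
\]
This is at most $e^{-\Lambda}$ for small $\delta$, because $\log_2(2nd)\le\delta\Lambda$ and $\Lambda\ge1/\delta$.
\end{proof}

\begin{lemma}\label{lem:newton}
Let $\hat p$ be the root of $R_t$. Suppose that \eqref{eq:dom} holds whenever $\|p-p_{t-1}\|\le\|\hat p-p_{t-1}\|+r$, and that the preconditioners are accurate. For suitable $C_1,c_1$, the solver returns $p_t$ with $\|R_t(p_t)\|\le\sqrt\eta/N$ after
\[
O\big(\Lambda^4(1+\|\hat p-p_{t-1}\|^2/r^2)\big)
\]
evaluations of $R_t$.
\end{lemma}
\begin{proof}
\textbf{Step 1: the Jacobian is stable.} Shift the density of $\xi$ by at most the length of one interval. On $[-1,1]$ the shifted density is at most twice the original one, and its mass outside $[-1,1]$ is at most $2^{-\Lambda}\le\mu$. Since $0\le\beta_i''\le1$ almost everywhere,
\[
\bar\beta_i''(s')\le2\bar\beta_i''(s)+\mu\qquad\text{for }|s-s'|\le r_0 .
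\]
If $i\notin A$ or $|\zeta|>3r$, then $\partial_\zeta\sigma_i(s,\zeta)=\bar\beta_i''(s+\zeta)$. Otherwise both numbers lie in $[0,2]$, and $h''(\zeta)\ge10^{-3/2}$. Hence, for almost every $\zeta$ within $r_0$ of $\bar\zeta$, each of $\partial_\zeta\sigma_i(s,\zeta)$ and $\bar\beta_i''(s+\bar\zeta)$ is at most twice the other plus
\[
\mu+C\,1[i\in A]\,h''(\bar\zeta).
\]
Suppose \eqref{eq:dom} holds at $\bar p$, and take $\bar\zeta=v_i^\top\bar p$. After multiplying by $v_iv_i^\top$ and averaging over $I_t$, the additive terms contribute at most $C\nabla^2\omega(\bar p)$. Moreover $\lambda\le\mu$, and $\nabla^2\omega$ varies by a constant factor on the ball of radius $r_0$ around $\bar p$. So almost everywhere on that ball, the Jacobian of the Lipschitz map $R^\tau$ is within constant factors of $\Sigma(\bar p)+\tau\Id$.

\textbf{Step 2: one sweep.} Write $R^\tau=\nabla\Psi_\tau$, where $\Psi_\tau=\Psi_0+\frac\tau2\|\cdot-p_{t-1}\|^2$. This function is $(\mu+\tau)$-strongly convex and $(7+\tau)$-smooth. We show by induction that each sweep starts with
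\begin{equation}\label{eq:inv}
\|R^\tau(\bar p)\|\le(\mu+\tau)r_0/16 .
\end{equation}
This holds initially. The minimizer of $\Psi_\tau$ is no farther from $p_{t-1}$ than $\hat p$ is. So \eqref{eq:inv} implies $\|\bar p-p_{t-1}\|\le\|\hat p-p_{t-1}\|+r_0$, and Step 1 applies at $\bar p$.

Decreasing $\tau$ changes $R^\tau(\bar p)$ by at most $(\mu+\tau)r_0/16$, and it multiplies $\mu+\tau$ by at least $15/16$. For the new $\tau$ we thus have $\|R^\tau(\bar p)\|\le(\mu+\tau)r_0/4$. By strong convexity, the sublevel set $\{\Psi_\tau\le\Psi_\tau(\bar p)\}$ lies within $r_0/2$ of $\bar p$, and $\Psi_\tau(\bar p)-\min\Psi_\tau\le(\mu+\tau)r_0^2/32$.

By Step 1, on the ball of radius $r_0$ the function $\Psi_\tau$ is $C$-smooth and $c$-strongly convex in the norm given by $Q^{-1}$. Take $c_1=1/C$. Along an update that starts in the sublevel set, $\Psi_\tau$ stays at most its starting value for as long as the segment is in the ball. The segment therefore never leaves the sublevel set, and each update reduces $\Psi_\tau-\min\Psi_\tau$ by a constant factor.

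Since $\log(NT/\mu)=O(\Lambda)$, a large enough $C_1$ ensures that the sweep ends with
\[
\|R^\tau(\bar p)\|\le\frac{(\mu+\tau)r_0}{16NT}.
\]
This restores \eqref{eq:inv}. When $\tau=0$, the right side is at most $\sqrt\eta/N$ by \eqref{eq:rel}.

\textbf{Step 3: counting sweeps.} Let $\Gamma=\|\hat p-p_{t-1}\|/r_0$. Initially $\tau=O(\Gamma)$. Every sweep but the last multiplies $\mu+\tau$ by at most $1-1/(16(2+\Gamma))$. The number of sweeps is therefore
\[
O\big((1+\Gamma)\log(2+\Gamma/\mu)\big)=O\big((1+\Gamma)^2\Lambda\big).
\]
Each sweep makes $O(\Lambda)$ evaluations, and $r/r_0=O(\Lambda)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:core}]
Let $g=\|\nabla P(u)\|$, and assume $g>0$. A \emph{run} starts from $w=u$, $A=\{1,\dots,n\}$ and $\eta=4\kappa^2g^2$. This input is admissible, because $\Delta P(u)\le\kappa g^2/2\le\eta/8$ and $a\|u-x^*\|\le\sqrt\eta\,\kappa g=\eta/2$.

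The run performs stages, multiplying $\eta$ by $1-c_0$ after each one, until $\eta\le g^2/64$. This takes $O(\log2\kappa)=O(\delta\Lambda)$ stages. The run is abandoned if it needs more than $\Lambda^6T$ evaluations of the maps $R_t$, or if the solver returns a vector that misses the tolerance. By Section~\ref{sec:par}, a run always obeys the depth, work and round bounds of the theorem.

For the analysis, consider an \emph{ideal run}. It is identical, except that it continues with exact roots of $R_t$ from the step at which the real run is abandoned. Lemma~\ref{lem:stage} applies to the ideal run. Since $P$ is $2$-smooth, its output satisfies
\[
\E\|\nabla P(w)\|^2\le4\,\E\Delta P(w)\le g^2/16 .
\]
So $\|\nabla P(w)\|\le g/2$ with probability at least $3/4$.

Consider the following four events in the ideal run.
\begin{enumerate}
\item The bound of Lemma~\ref{lem:stage}(c) holds in all stages. This fails with probability $O(\delta)$.
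\item The event of Lemma~\ref{lem:dom} holds in all stages. This fails with probability $O(\Lambda e^{-\Lambda})$.
\item All preconditioners built within the budget are accurate. This fails with probability $O(\Lambda^6Tde^{-\Lambda/20})$, where $Td\le\Lambda2^{\delta\Lambda}$.
\item The bounds of Lemma~\ref{lem:newton}, summed over all steps of all stages, total at most $\Lambda^6T$. We have $\|\hat p-p_t\|\le\nu\sqrt\eta\le r$, so by Lemma~\ref{lem:stage}(b) the expected total is $O(\delta\Lambda\cdot\Lambda^4T/\delta)=O(\Lambda^5T)$. This event therefore fails with probability $O(1/\Lambda)$.
\end{enumerate}
As $\Lambda\ge1/\delta$, we can fix $\delta$ so that all four hold with probability at least $3/4$.

On these events, every $p$ considered in Lemma~\ref{lem:newton} satisfies
\[
\|p\|\le2\|p_{t-1}\|+\|p_t\|+2r\le7\Lambda\sqrt T\,r,
\]
so \eqref{eq:dom} holds at $p$. By induction over the steps, every call to the solver succeeds within the budget, and the real and ideal runs coincide.

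A real run thus halves the gradient norm with probability at least $1/2$. One pass over the data checks whether it did. We repeat independent runs from $u$ until one succeeds, which takes at most two runs in expectation.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
For $\alpha_i=-\nabla\phi_i(x)$, the Fenchel--Young equality gives
\begin{equation}\label{eq:gap}
P(x)-D(\alpha)=\frac{\|\nabla P(x)\|^2}{2\lambda}\le(1+\kappa)\Delta P(x).
\end{equation}
We start from $x=0$ and stop when this gap is at most $\epsilon$. Let $K=\max\{n,m^{4/3}\}$, so that
\[
\frac{\sqrt{\kappa K}}m\le\frac{\sqrt{n\kappa}}m+\frac{\sqrt\kappa}{m^{1/3}} .
\]
If $\kappa\le2K$, apply Theorem~\ref{thm:core} repeatedly. Each call divides the gap by at least four, and $\kappa/m\le\sqrt{2\kappa K}/m$. This proves \eqref{eq:main} in this case.

Suppose that $\kappa>2K$, and let $\rho=1/K-\lambda\in[1/(2K),1/K]$. After a translation, $P_u(x)=P(x)+\frac\rho2\|x-u\|^2$ has the form \eqref{eq:P} up to a constant, with condition number $K$. It is also $2$-smooth. Starting from $u$, $\lceil\log_2(4/\rho)\rceil$ calls to Theorem~\ref{thm:core} give $x$ with
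\[
\|\nabla P_u(x)\|\le\frac\rho4\|\nabla P_u(u)\|\le\frac\rho4\big(\|\nabla P_u(x)\|+2\|x-u\|\big).
\]
Hence $\|\nabla P(x)+\rho(x-u)\|\le\rho\|x-u\|$, and squaring gives
\begin{equation}\label{eq:prox}
\nabla P(x)^\top(x-u)\le-\frac{\|\nabla P(x)\|^2}{2\rho}.
\end{equation}
Since $n\le K$ and $K^{1/4}\le K/m$, finding $x$ takes $\tO(K/m)$ rounds in expectation.

We use this step in the scheme of Monteiro and Svaiter \cite{MS}. Let $\pi_j=j/(2\rho)$ and $\Pi_j=j(j+1)/(4\rho)$, so that $\pi_j^2\le\Pi_j/\rho$. Starting from $z_0=x_0$, set
\[
u_j=\frac{\Pi_{j-1}x_{j-1}+\pi_jz_{j-1}}{\Pi_j},
\]
find $x_j$ satisfying \eqref{eq:prox} for $u_j$, and set $z_j=z_{j-1}-\pi_j\nabla P(x_j)$. By convexity and \eqref{eq:prox},
\begin{align*}
\Pi_j\Delta P(x_j)-\Pi_{j-1}\Delta P(x_{j-1})
&\le\Pi_j\nabla P(x_j)^\top(x_j-u_j)+\pi_j\nabla P(x_j)^\top(z_{j-1}-x^*)\\
&\le\tfrac12\|z_{j-1}-x^*\|^2-\tfrac12\|z_j-x^*\|^2 .
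\end{align*}
Summing and using strong convexity gives $\Delta P(x_j)\le4\rho\kappa\,\Delta P(x_0)/j^2$. So $O(\sqrt{\kappa/K})$ steps halve $\Delta P$, at an expected cost of $\tO(\sqrt{\kappa K}/m)$ rounds. We restart after each such block. By \eqref{eq:gap}, $O(\log(2+\kappa\Delta P(0)/\epsilon))$ blocks suffice.
\end{proof}

\section{Discussion and Related Work}\label{sec:rel}

For linear predictors with smooth losses, we have shown that mini-batches of size up to $n^{3/4}$ give a linear speedup, and that depth $\tO(\kappa^{1/4})$ suffices to halve the error.

Linear predictors are the setting of the examples, the parallel implementation and the experiments in \cite{SZ}, but the theorem there also allows general smooth $\phi_i$. Some restriction is needed to remove the term $\sqrt\kappa$. General $\phi_i$ may all be equal, and then the black-box lower bound of \cite{NY} applies to methods that query one point per round. The last term of \eqref{eq:Kat} can be reduced when the data matrix has a small spectral norm \cite{AZ}. Our comparisons are for worst-case data.

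The closest work on depth combines smoothing with higher-order or ball acceleration \cite{BJLLS,ball,JST}. Carmon et al.\ \cite{ball} treat logistic regression in this way. They also prove that the exponent $2/3$ is optimal for a ball oracle of a given radius, which is why we enlarge the radius. Jambulapati, Sidford and Tian \cite{JST} show that a convolution has a stable Hessian up to an additive error, and they use fast matrix multiplication to control the work. We use both ideas. Karmarkar, O'Carroll and Sidford \cite{KOS} give low-depth algorithms for the related maximum-margin problem. Garg, Berahas and Derezi\'nski \cite{GBD} obtain large mini-batches from second-order information. Their fast rate is local and assumes a Lipschitz Hessian.

Several other ingredients are borrowed. The control variate in $G_t$ is that of SVRG \cite{JZ}. Lemma~\ref{lem:stab} is a replace-one stability argument \cite{BE}, which was applied to implicit mini-batch steps in \cite{WWS}. Momentum with a non-quadratic kinetic energy, analyzed through an energy and a cross term, appears in \cite{MPTOD}. The solver combines sub-sampled Newton steps \cite{RM}, a decreasing regularization parameter \cite{MBR}, and iterative parallel inversion \cite{PR}. The covering argument in Lemma~\ref{lem:dom} follows \cite{Zh}, and the outer loop follows \cite{MS,LMH}. What we believe to be new is the speed-dependent averaging of Lemma~\ref{lem:slope}, its combination with inertia on the curved examples, and the use of \eqref{eq:beta} to maintain \eqref{eq:adm2}.

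The result is theoretical. Its constants and logarithmic factors are large, its work bound does not exploit sparsity, and we report no experiments. With classical matrix multiplication, the depth and the number of examples read are unchanged, but the work in Theorem~\ref{thm:core} becomes $\tO((n+\kappa^{5/4})d)$. We do not know whether the exponent $1/4$ is optimal, or whether the term $\sqrt\kappa/m^{1/3}$ in \eqref{eq:main} can be removed.

\end{document}
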